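\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}} \def\w{\mathbf{w}}
\def\g{\mathbf{g}} \def\h{\mathbf{h}} \def\q{\mathbf{q}} \def\Q{\mathbf{Q}}
\def\G{\mathbf{G}} \def\Gb{\bar{\mathbf{G}}}
\def\bv{\mathbf{v}} \def\be{\mathbf{e}} \def\bu{\mathbf{u}} \def\bn{\mathbf{n}}
\def\bD{\boldsymbol{\Delta}} \def\vxi{\boldsymbol{\xi}}
\def\xs{\mathbf{x}^{\star}} \def\xh{\hat{\mathbf{x}}}
\def\EE{\mathbb{E}} \def\Rn{\mathbb{R}}
\def\cO{\mathcal{O}} \def\cX{\mathcal{X}} \def\cI{\mathcal{I}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{A Short Convergence Proof for Accelerated Constrained Stochastic Compositional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
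\maketitle

\begin{abstract}
Delay-constrained scheduling in erasure-coded data centers leads to optimization problems whose objective and constraints depend non-linearly on expectations. Thomdapu and Rajawat introduced the ACSCPG algorithm for such problems and bounded its optimality gap and constraint violation. This paper gives a short, self-contained proof of their theorem for the entire range of step sizes. The proof combines one proximal inequality with one scalar recursion for the tracking error. It uses only second moments of the samples and needs no bound on the subgradients of the regularizer. The eleven-term bound on the optimality gap follows from a three-term bound that has no auxiliary parameters.
\end{abstract}

\section{Introduction}
The latency of a distributed storage system is governed by the queues at its servers. When files travel over fading channels, the mean waiting time is a non-linear function of moments that can only be sampled. A single sample then gives a biased gradient, and the usual analysis of stochastic gradient descent does not apply.

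The stochastic compositional gradient descent method of \cite{wfl} handles this bias by keeping a running estimate of the inner expectation. The estimate improves when samples are taken at extrapolated points \cite{wfl,wlf}. Compositional constraints were added in \cite{tr19} by means of a penalty, with rate $\cO(T^{-1/12})$ after $T$ iterations. In \cite{tr21}, Thomdapu and Rajawat combined the two ideas into the accelerated constrained stochastic compositional proximal gradient (ACSCPG) algorithm and obtained $\cO(T^{-2/21})$. Faster rates are available for primal-dual methods \cite{thr,yang}, but those results concern different iterations.

The proof in \cite{tr21}, which is the only one we know of, follows \cite{wlf}. It expands the running estimate over all past query points, imports lemmas that go back to \cite{wfl}, and solves three recursions with an inductive lemma on sequences. Its descent step introduces two further parameter sequences, which remain in the final bounds.

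In this paper, we replace the expansion, the imported lemmas and the three recursions by a single recursion that is simply summed. The quantity that makes this possible is the conditional root mean square of the tracking error, with a floor at the noise level. The same quantity bounds the bias of the gradient step directly, so the descent step needs no extra parameters.

Several ingredients are known. The one-step identity \eqref{onestep} and the use of first moments of the error are due to Cutkosky and Mehta \cite{cm}, who analyzed the gradient transport of \cite{igt} with constant parameters and normalized steps. First moments are also used for compositional trackers in \cite{cf}. Both works unroll the error and bound its martingale and remainder sums separately. The floor, an instance of the familiar smoothing of a norm, removes that step. The proximal inequality \eqref{prox} is standard (see, e.g., \cite{comid}), and the potential in Lemma~\ref{lem:move} adapts G\"uler's argument for the proximal point method \cite{guler}.

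Sec.~\ref{sec:model} recalls the problem. Sec.~\ref{sec:alg} states the assumptions, the algorithm and the theorem, and Sec.~\ref{sec:concl} concludes. The whole proof is in the Appendix.

\section{System Model and Problem Formulation}\label{sec:model}
In the data center of \cite{tr21}, server $j$ is an M/G/1 queue with arrival rate $\Lambda_j$ and service time $X_j$. Both depend on a design vector $\x$ of powers and scheduling probabilities, and $X_j$ also depends on the channel state $\vxi$. A limit is placed on the mean waiting time $\Lambda_j\EE X_j^2/(2-2\Lambda_j\EE X_j)$, which is non-linear in two expectations. The convergence theorem concerns the general problem
\begin{equation}\label{prob}
\min_{\x\in\cX}\ H(\x):=F(\x)+R(\x)\quad\text{s.t. }\ \Q(\x)\le\mathbf 0,
\tag{$\mathcal P$}
\end{equation}
where $\cX\subset\Rn^n$, $R:\Rn^n\to\Rn\cup\{+\infty\}$, and
\[
F(\x)=f(\EE\,\g(\x,\vxi)),\quad \Q(\x)=\q(\EE\,\h(\x,\vxi))\in\Rn^J.
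\]
We stack the inner functions as $\G=(\g,\h)$ and write $\Gb(\x)=\EE\,\G(\x,\vxi)$. For a vector function, $\nabla$ denotes the transposed Jacobian.

\section{The Accelerated Method for Constrained Compositional Problems}\label{sec:alg}

\subsection{Assumptions}
We use the following hypotheses of \cite[Sec.~III-A]{tr21}.
\begin{itemize}
\item[A1.] The set $\cX$ is convex and compact, and $F,Q_1,\dots,Q_J$ are convex on it. The function $R$ is closed and convex, with $\dom R\subset\cX$. Problem \eqref{prob} has a solution $\xs\in\dom R$.
\item[A2.] The samples $\vxi_1,\vxi_2,\dots$ are independent copies of $\vxi$. The map $\G$ is continuously differentiable in $\x$, with $\EE\nabla\G=\nabla\Gb$. The moment $\EE\norm{\nabla\G(\x,\vxi)}^2$ is bounded, and $\EE\norm{\G(\x,\vxi)-\Gb(\x)}^2\le\sigma^2$.
\item[A3.] The gradients $\nabla f$ and $\nabla\q$ are bounded and Lipschitz, and $\nabla\Gb$ is $L$-Lipschitz.
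\end{itemize}
As in \cite{tr21}, the set constraint is enforced through $R$, which is the meaning of $\dom R\subset\cX$. Since the algorithm samples outside $\cX$, A2 and A3 are understood on the whole space, as in \cite{wlf}.

\subsection{Algorithm}
Let $C_\ell>0$ be an upper bound for all the $Q_j$ on $\cX$. Let $\ell$ be the convex nondecreasing function with $\ell(0)=0$ and $\ell'(s)=\min\{[s]_+,C_\ell\}$, and put $p(\z)=\sum_j\ell(q_j(\z))$. Then $\nabla p$ is bounded and Lipschitz, being a sum of products of bounded Lipschitz maps. The penalty $P(\x)=p(\EE\,\h(\x,\vxi))$ satisfies
\begin{equation}\label{pen}
P(\x)=\tfrac12\norm{[\Q(\x)]_+}^2\qquad(\x\in\cX),
\end{equation}
so it is convex on $\cX$ and vanishes at $\xs$.

ACSCPG starts from $\x_1\in\Rn^n$, $\w_1=\x_1$, $(\y_1,\z_1)=\mathbf 0$, and for $t\ge1$ performs the updates
\begin{align*}
\bv_t&=\alpha_t\nabla\g(\x_t,\vxi_t)\nabla f(\y_t)\\
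&\quad+\delta_t\nabla\h(\x_t,\vxi_t)\nabla p(\z_t),\\
\x_{t+1}&=\prox_{\alpha_tR}(\x_t-\bv_t),\\
\w_{t+1}&=\x_t+(\x_{t+1}-\x_t)/\beta_t,\\
(\y_{t+1},\z_{t+1})&=(1-\beta_t)(\y_t,\z_t)+\beta_t\G(\w_{t+1},\vxi_{t+1}).
\end{align*}
Its output $\xh$ is the mean of $\x_{t+1}$ over $\cI=\{t:T/2\le t\le T\}$.

\subsection{Performance Analysis}
The bounds \eqref{oldgap} and \eqref{oldviol} below are those of \cite[Theorem~1]{tr21}.\footnote{In \cite{tr21}, means over $\cI$ are written with the factor $2/T$. We read this as $1/|\cI|$, as the use of convexity there requires. We also take $C>0$, since no gradient step is made when $C=0$. The numbers $d,e$ are the exponents of two sequences $\gamma_t,\eta_t$ that do not enter the algorithm.}

\begin{theorem}\label{thm}
Assume A1--A3, and let
\[
\alpha_t=Ct^{-a},\qquad\beta_t=C_bt^{-b},\qquad\delta_t=Ct^{-c},
\]
with $C>0$, $C_b>2$, $0\le c\le a\le1$ and $0\le b\le1$. Put
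\[
\epsilon_T=T^{c-1}+T^{-b/2}+T^{2b-2c}.
\]
Then, as $T\to\infty$,
\begin{align}
\EE H(\xh)-H(\xs)&\le\cO(T^{a-c}\epsilon_T),\label{gap}\\
\EE\norm{[\Q(\xh)]_+}^2&\le\cO(\epsilon_T+T^{c-a}).\label{viol}
\end{align}
Consequently, for all real $d$ and $e$,
\begin{align}
&\EE H(\xh)-H(\xs)\le\cO\big(T^{a-1}+T^{d}+T^{4b-4c-d}\nonumber\\
&\quad+T^{-b-d}+T^{2a+4b-6c-d}+T^{2a-b-2c-d}+T^{-2a}\nonumber\\
&\quad+T^{-a-c}+T^{-e}+T^{2a-2c-e}+T^{e-2a}\big),\label{oldgap}\\[1mm]
&\max_j\EE Q_j(\xh)\le\cO\big(T^{(c-1)/2}+T^{(d+c-a)/2}\nonumber\\
&\quad+T^{(4b-3c-d-a)/2}+T^{(c-a-b-d)/2}\nonumber\\
&\quad+T^{(a+4b-5c-d)/2}+T^{(a-b-c-d)/2}\nonumber\\
&\quad+T^{(c-3a)/2}+T^{-a}+T^{(c-a-e)/2}\nonumber\\
&\quad+T^{(a-c-e)/2}+T^{(e-3a+c)/2}+T^{(c-a)/2}\big).\label{oldviol}
\end{align}
\end{theorem}

The proof has three steps. Lemma~\ref{lem:move} shows that the iterates move by $\cO(\delta_t)$ on average. Lemma~\ref{lem:track} deduces that the tracking error is $\cO(\sqrt{\beta_t}+\delta_t^2/\beta_t^2)$ on average. Lemma~\ref{lem:desc} treats this error as the bias of a proximal gradient step for the penalized objective. The argument in \cite{tr21} bounds each step length almost surely, using bounded sample gradients and bounded subgradients of $R$. Neither is needed here, so $R$ may be an indicator function or a barrier.

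For $b=4/7$ and $c=5/7$ we have $\epsilon_T=3T^{-2/7}$. Varying $a$ gives Table~\ref{tab}, which contains the three pairs of rates reported in \cite{tr21}.

\begin{table}[t]
\centering
\caption{Rates for $b=4/7$ and $c=5/7$}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
$a$ & Optimality gap & Constraint violation\\\hline
$19/21$ & $\cO(T^{-2/21})$ & $\cO(T^{-2/21})$\\\hline
$6/7$ & $\cO(T^{-1/7})$ & $\cO(T^{-1/14})$\\\hline
$5/7$ & $\cO(T^{-2/7})$ & $\cO(1)$\\\hline
\end{tabular}
\end{table}

\section{Conclusion and Future Scope}\label{sec:concl}
The guarantees of ACSCPG follow from a proximal inequality and a single tracking recursion. The three terms of $\epsilon_T$ come from the diameter of $\cX$, the sampling noise, and the curvature of the inner functions. The extrapolated points may leave $\cX$, and it would be useful to have an equally short analysis of a variant that samples only inside it.

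\appendices
\section{Proof of Theorem \ref{thm}}
Throughout, $T$ is large, and $K$ denotes a constant independent of $t$ and $T$ that may change from line to line. Let $D$ be the diameter of $\cX\cup\{\x_1\}$ and $\bD_t=\x_{t+1}-\x_t$. Note that $\x_t\in\dom R$ for $t\ge2$. By A1, $R$ attains its minimum at some $\x^\circ\in\cX$. After adding a constant, $R\ge R(\x^\circ)=0$.

Write $\EE_t$ for expectation given $\vxi_1,\dots,\vxi_{t-1}$. These samples determine $\x_t$ and $\w_t$, whereas $\y_t$ and $\z_t$ may also depend on $\vxi_t$. Since $\alpha_t\le\delta_t$ and $\nabla f,\nabla p$ are bounded, A2 gives
\begin{equation}\label{vbound}
\EE\norm{\bv_t}^2\le K\delta_t^2.
\end{equation}

\begin{lemma}\label{lem:move}
For every $\x\in\dom R$,
\begin{multline}\label{prox}
2\alpha_t\big(R(\x_{t+1})-R(\x)\big)+2\ip{\bv_t}{\x_t-\x}\\
\le\norm{\x_t-\x}^2-\norm{\x_{t+1}-\x}^2+\norm{\bv_t}^2.
\end{multline}
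If $c<1$, then $\sum_{t\le T}(t-1)\EE\norm{\bD_t}^2\le KT^{2-2c}$.
\end{lemma}
\begin{IEEEproof}
Since $-\bv_t-\bD_t\in\alpha_t\partial R(\x_{t+1})$, the left side of \eqref{prox} is at most $2\ip{\bD_t}{\x-\x_{t+1}}-2\ip{\bv_t}{\bD_t}$. This equals the right side minus $\norm{\bv_t+\bD_t}^2$.

Let $V_t=2(t-1)\alpha_tR(\x_t)+\norm{\x_t-\x^\circ}^2\ge0$. Add \eqref{prox} at $\x=\x^\circ$ to $t-1$ times \eqref{prox} at $\x=\x_t$, omitting all terms with the factor $t-1$ when $t=1$. As $\alpha_{t+1}\le\alpha_t$ and $R\ge0$, we get
\[
(t-1)\norm{\bD_t}^2\le V_t-V_{t+1}+t\norm{\bv_t}^2+2D\norm{\bv_t}.
\]
By \eqref{vbound}, the expected sum over $t\le T$ is at most $D^2+K\sum_{t\le T}(t^{1-2c}+t^{-c})\le KT^{2-2c}$.
\end{IEEEproof}

We measure the tracking error $\be_t=(\y_t,\z_t)-\Gb(\x_t)$ by
\[
r_t=\big(\sigma^2\beta_t+\EE_t\norm{\be_t}^2\big)^{1/2}.
\]
Each $\w_t$ is a bounded random variable, so $s_t:=\EE r_t$ is finite by A2.

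\begin{lemma}\label{lem:track}
If $0<b<c<1$, then
\[
\frac1{|\cI|}\sum_{t\in\cI}s_t\le K\big(T^{-b/2}+T^{2b-2c}\big).
\]
\end{lemma}
\begin{IEEEproof}
Choose $t_0$ with $2/(t-1)\le\beta_t\le1$ for all $t\ge t_0$. Fix such a $t$ and write $\beta=\beta_t$. The updates give
\begin{equation}\label{onestep}
\be_{t+1}=(1-\beta)\be_t+\bu_t+\beta\bn_{t+1},
\end{equation}
where
\begin{align*}
\bu_t&=(1-\beta)\Gb(\x_t)+\beta\Gb(\w_{t+1})-\Gb(\x_{t+1}),\\
\bn_{t+1}&=\G(\w_{t+1},\vxi_{t+1})-\Gb(\w_{t+1}).
\end{align*}
Expand $\Gb$ about $\x_{t+1}=(1-\beta)\x_t+\beta\w_{t+1}$. The constant and linear terms of $\bu_t$ cancel, so
\[
\norm{\bu_t}\le\frac L2\Big(1-\beta+\frac{(1-\beta)^2}{\beta}\Big)\norm{\bD_t}^2\le\frac{L}{2\beta}\norm{\bD_t}^2.
\]
Under $\EE_{t+1}$, the vectors $\be_t,\bu_t$ are fixed and $\bn_{t+1}$ has mean zero. With $\beta_{t+1}\le\beta$, this yields
\[
r_{t+1}^2\le\norm{(1-\beta)\be_t+\bu_t}^2+\sigma^2(\beta+\beta^2).
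\]
Take square roots, separate $\bu_t$ by the triangle inequality, and apply Jensen's inequality under $\EE_t$:
\begin{align*}
&\EE_tr_{t+1}-\EE_t\norm{\bu_t}\\
&\quad\le\big((1-\beta)^2(r_t^2-\sigma^2\beta)+\sigma^2(\beta+\beta^2)\big)^{1/2}\\
&\quad\le\big((1-\beta)^2r_t^2+3\sigma^2\beta^2\big)^{1/2}\\
&\quad\le(1-\beta)r_t+2\sigma\beta^{3/2}.
\end{align*}
The last step uses the floor: since $r_t\ge\sigma\sqrt\beta$, the square of the last line is at least $(1-\beta)^2r_t^2+4\sigma^2\beta^2$. Therefore
\[
\beta_ts_t\le s_t-s_{t+1}+2\sigma\beta_t^{3/2}+\frac{L}{2\beta_t}\EE\norm{\bD_t}^2.
\]
Multiply by $t-1$. By the choice of $t_0$,
\[
(t-1)(s_t-s_{t+1})\le(t-2)s_t-(t-1)s_{t+1}+\tfrac12(t-1)\beta_ts_t.
\]
Summing, and using $1/\beta_t\le T^b$ and Lemma~\ref{lem:move}, we obtain
\[
\frac12\sum_{t=t_0}^T(t-1)\beta_ts_t\le t_0s_{t_0}+KT^{2-3b/2}+KT^{2+b-2c}.
\]
The constant $t_0s_{t_0}$ is absorbed by the next term. On $\cI$ we have $(t-1)\beta_t\ge T^{1-b}/2$, and $|\cI|\ge T/2$. Division by $T^{2-b}$ gives the claim.
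\end{IEEEproof}

\begin{lemma}\label{lem:desc}
Let $\lambda=T^{a-c}$. For all exponents allowed in Theorem~\ref{thm},
\[
\EE H(\xh)-H(\xs)+\tfrac\lambda2\,\EE P(\xh)\le K\lambda\epsilon_T.
\]
\end{lemma}
\begin{IEEEproof}
Let $\bar\bv_t$ be $\bv_t$ with $(\y_t,\z_t)$ replaced by $\Gb(\x_t)$. Then $\EE_t\bar\bv_t=\alpha_t\nabla F(\x_t)+\delta_t\nabla P(\x_t)$. As $\nabla f$ and $\nabla p$ are bounded and Lipschitz,
\[
\norm{\bv_t-\bar\bv_t}\le K\delta_t\norm{\nabla\G(\x_t,\vxi_t)}\min\{1,\norm{\be_t}\}.
\]
By the Cauchy--Schwarz inequality, $\EE_t\norm{\bv_t-\bar\bv_t}\le K\delta_t\min\{1,r_t\}$. For $t\in\cI$, convexity and $P(\xs)=0$ now give
\begin{multline*}
\EE\ip{\bv_t}{\x_t-\xs}\ge\alpha_t\big(\EE F(\x_t)-F(\xs)\big)\\
+\delta_t\EE P(\x_t)-K\delta_t\min\{1,s_t\}.
\end{multline*}
Put $\Phi=F+\frac\lambda2P$ and $D_t=\EE\norm{\x_t-\xs}^2$. Take expectations in \eqref{prox} at $\x=\xs$ and divide by $2\alpha_t$. Using the last display, \eqref{vbound}, $P\ge0$, and $\lambda/2\le\delta_t/\alpha_t\le\lambda$ on $\cI$, we find
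\begin{multline}\label{desc}
\EE[\Phi(\x_t)+R(\x_{t+1})]-H(\xs)\\
\le\frac{D_t-D_{t+1}}{2\alpha_t}+K\lambda T^{-c}+K\lambda\min\{1,s_t\}.
\end{multline}
Each term on the right has mean at most $K\lambda\epsilon_T$ over $\cI$:
\begin{itemize}
\item Since $1/\alpha_t$ is nondecreasing and $0\le D_t\le D^2$, summation by parts bounds the first mean by $D^2/(T\alpha_T)\le K\lambda T^{c-1}$.
\item For the second, $T^{-c}\le T^{-b/2}$ if $b\le c$, and $T^{-c}\le T^{2b-2c}$ otherwise.
\item For the third, use Lemma~\ref{lem:track} if $0<b<c<1$. In every other case $\epsilon_T\ge1$.
\end{itemize}
On the left of \eqref{desc}, replace $\Phi(\x_t)$ by $\Phi(\x_{t+1})$. The differences telescope and $|\Phi|\le K\lambda$ on $\cX$, so the mean changes by at most $K\lambda/T\le K\lambda\epsilon_T$. Convexity of $\Phi+R=H+\frac\lambda2P$ finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}]
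Since $P\ge0$, Lemma~\ref{lem:desc} gives \eqref{gap}. Since $H$ is bounded below on $\cX$, it also gives $\EE P(\xh)\le K(\epsilon_T+1/\lambda)$, which is \eqref{viol} by \eqref{pen}.

Let $B_T$ be the sum of the eleven powers in \eqref{oldgap}. By the arithmetic--geometric mean inequality,
\begin{align*}
2T^{a-c-b/2}&\le T^d+T^{2a-b-2c-d},\\
2T^{a+2b-3c}&\le T^d+T^{2a+4b-6c-d}.
\end{align*}
Hence $T^{a-c}\epsilon_T\le B_T$, and \eqref{oldgap} follows from \eqref{gap}. Likewise, \eqref{viol} and Jensen's inequality give
\[
\max_j\EE Q_j(\xh)\le K\big(T^{c-a}(B_T+1)\big)^{1/2}.
\]
The square roots of the twelve terms of $T^{c-a}(B_T+1)$ are, in order, the twelve terms of \eqref{oldviol}. Subadditivity of the square root proves \eqref{oldviol}.
\end{IEEEproof}

\end{document}
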